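# Trustworthy Actionable Perturbations from Any Known Generator

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual can change a classifier's output without changing the true class probabilities. Friedbaum, Adiga and Tandon (2024) proposed screening counterfactuals with a learned verifier. They argued that this should be easier than detecting adversarial examples, because the original input and the way it was modified are known. We formalize this claim and prove it.

Suppose the input space is countable and the true probabilities lie in a known class of pseudo-dimension $d$. For every counterfactual generator, we construct a randomized verifier from $\tilde O(d/(\alpha\beta))$ examples. It rejects natural inputs with probability at most $\alpha$, and accepted counterfactuals contribute expected squared error at most $\beta$. The generator may read the verifier and all of the data before choosing its output, and may restart without limit. The sample size is worst-case optimal up to logarithmic factors, and such verifiers exist exactly when the class is learnable.

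Both pieces of knowledge are needed. Against generators that see all of the data, a verifier denied either one does no better than guessing on a class with $d=1$. For inputs of bounded bit length, and with polynomially many more unlabelled examples, we also give a verifier that is efficient given an optimization oracle for the class.

## 1. Introduction

When a classifier denies someone a loan, it is natural to ask what that person should change. A *counterfactual* answers with a modified application that the classifier would approve (Wachter et al., 2017), and *recourse* methods restrict the modification to feasible actions (Ustun et al., 2019). Approval need not mean that the applicant has become more likely to repay. The modified features may have no causal effect (König et al., 2023). Even when they do, the search may have found an error of the classifier, since it closely resembles an adversarial attack (Pawelczyk et al., 2022).

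Friedbaum et al. (2024) addressed the second problem with *Trustworthy Actionable Perturbations* (TAP). Their method generates a candidate, submits it to a learned verifier, and starts again if the candidate is rejected. Detectors of adversarial examples have a poor record against this kind of adaptive search (Carlini & Wagner, 2017; Tramèr, 2022). The case for TAP is that its verifier knows the original input and how it was modified. However, their generalization bound concerns pairs of independent natural inputs, so it does not cover the generator's output. It remained unclear whether the extra knowledge helps, and whether a generate-and-verify loop can guarantee anything about the true probabilities.

Existing theory does not settle this. Verifiers that are sound against every possible input are unattainable for simple classes (El-Yaniv & Wiener, 2010; Balcan et al., 2025; see also Attias et al., 2025). Goldwasser et al. (2020) and Kalai & Kanade (2021) handle all VC classes, but they choose what to reject *after* the test points or their distribution are fixed. A generator that restarts moves its outputs into whatever region is accepted, which voids that guarantee. Montasser et al. (2021) defend against a given adaptive attack, assuming finite Littlestone dimension and perturbations that preserve the label. Recourse is meant to change the label. The sequential abstention model of Goel et al. (2023) reveals each true label, whereas we never see the label of a counterfactual. For later work on sequential abstention, see Edelman & Goel (2026), Yu & Blanchard (2026) and Montasser (2026).

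We make three contributions. All assume a countable input space and a known class containing the true probabilities.

<u>Soundness Against Adaptive Generators</u>: For every known generator, a randomized verifier can move first, be fully disclosed, and remain sound (Theorem 2.2). Its sample size matches, up to logarithms, that of Goldwasser et al. (2020), whose verifier moves last. This size is optimal in the worst case, and the only condition on the class is learnability (Theorem 2.3).

<u>Verification Versus Detection</u>: If the generator sees all of the data, this guarantee requires knowledge of both the generator and the original input. Without either one, no sample size suffices even for a class of pseudo-dimension one (Theorem 2.4).

<u>Oracle Efficiency</u>: For inputs of bounded bit length, we give an explicit verifier that uses additional unlabelled data and an optimization oracle (Theorem 3.1).

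Together with an exhaustive search, either verifier yields advice that is truly valid with high probability and that serves almost everyone whom a plausible policy could serve (Corollary 3.2).

## 2. Verifying Actionable Perturbations

**Problem Setting and Goals:** Inputs are drawn from an unknown distribution $\mathcal D$ on a countable set $\mathcal X$, such as the vectors with rational features. Let $\mathcal Y$ be the simplex on $k$ classes, with the Euclidean norm. The class of $\mathbf x$ is drawn from the true probability vector $\mathbf y(\mathbf x)\in\mathcal Y$. We assume that $\mathbf y$ belongs to a known class $\mathcal F$. As in Friedbaum et al. (2024), an individual who moves to $\tilde{\mathbf x}$ has probabilities $\mathbf y(\tilde{\mathbf x})$, so causal restrictions must be built into the permitted actions. The goal is to certify that a classifier $M$ satisfies $M(\tilde{\mathbf x})\approx\mathbf y(\tilde{\mathbf x})$.

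**Generators and Verifiers:** Events occur in the following order.

1. A data set $\mathcal S$, with $n$ labelled and $m$ unlabelled examples, and an individual $\mathbf x$ are drawn independently from $\mathcal D$.
2. The *verifier* sees $\mathcal S$ and $\mathbf x$ and knows the generator $G$. It publishes a classifier $M:\mathcal X\to\mathcal Y$ and an accepted set $V\subseteq\mathcal X$, possibly chosen at random.
3. The *generator* sees $\mathcal S$, $\mathbf x$ and a full description of the published pair $(M,V)$. It returns a point $\tilde{\mathbf x}\in\mathcal X$, or $\bot$ for no advice.

A generator is an arbitrary map from its inputs to distributions on $\mathcal X\cup\{\bot\}$. It may use any costs and constraints, restart until it lands in $V$, or even have $\mathbf y$ hard-coded.

**Plausible Advice:** A useful verifier must leave reasonable advice available. A *benchmark* is a conditional law of a suggestion $\mathbf x'\in\mathcal X\cup\{\bot\}$ given $\mathbf x$. It may depend on $\mathcal D$ and $\mathbf y$, but is fixed before the data are drawn and is unknown to the verifier. For $\kappa\ge1$, it is *$\kappa$-plausible* if
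$$\mathbb P(\mathbf x'=z)\le\kappa\,\mathcal D(z)\qquad\text{for all }z\in\mathcal X.$$
An independent natural input is $1$-plausible. So is any other coupling of $\mathcal D$ with itself, including $\mathbf x'=\mathbf x$.

**Definition 2.1** ($(\alpha,\beta)$-Verifier). A verifier is an $(\alpha,\beta)$-verifier for $G$ if the following hold for every $\mathcal D$ and every $\mathbf y\in\mathcal F$.

1. *Completeness:* $\mathbb P(\mathbf x'\in\mathcal X\setminus V)\le\kappa\alpha$ for every $\kappa\geq 1$ and every $\kappa$-plausible benchmark.
2. *Soundness:* $\mathbb E\big[\|M(\tilde{\mathbf x})-\mathbf y(\tilde{\mathbf x})\|^2\,\mathbf 1\{\tilde{\mathbf x}\in V\}\big]\le\beta$.

Both conditions average over the data, the individual and all random choices. By Markov's inequality, a counterfactual with error above $\gamma$ is accepted with probability at most $\beta/\gamma^2$.

**Training a Verifier:** Let $\mathcal N(\rho,j)$ be the least number with the following property: for any $j$ inputs, there are that many members of $\mathcal F$ such that each $f\in\mathcal F$ is within $\rho$ of one of them at all $j$ inputs. Fix any $\rho\in(0,1]$ and put
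$$H=n\rho+\log\frac{4\,\mathcal N(\rho,2n)}{\beta}.\tag{1}$$
The *pseudo-dimension* of $\mathcal F$ is that of the real-valued class $\{(z,c)\mapsto f_c(z):f\in\mathcal F\}$. If it equals $d\ge1$, then $\rho=1/n$ gives $H=O(d\log(nk)+\log(1/\beta))$ (Anthony & Bartlett, 1999, Theorem 12.2). The notation $\tilde O$ hides logarithms of $d$, $k$ and the accuracy parameters.

**Theorem 2.2.** *Let $\alpha,\beta\in(0,1)$. If $n\ge4000H/(\alpha\beta)$ and $m=n-1$, then every generator has an $(\alpha,\beta)$-verifier. For a class of pseudo-dimension $d$, it therefore suffices to have*
$$n+m=\tilde O\!\left(\frac{d}{\alpha\beta}\right).$$

Our verifier accepts a point when an ensemble of models, all of which fit the labelled data, agrees with $M$ there. A fixed ensemble may be defeated, because the generator can seek the points it overlooks. We use a minimax argument to find a lottery over ensembles that is sound for all well-fitting models at once. Computing this lottery requires the law of the generator's output. We obtain that law exactly by shuffling $\mathbf x$ into the unlabelled data, which is where the original input is used. The proof is in Appendix A.2.

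**Optimality & PAC Learnability:** Call $\mathcal F$ *learnable* if, for every $\varepsilon>0$, some rule predicts $\mathbf y(\mathbf x)$ with expected squared error at most $\varepsilon$ from a number of examples that does not depend on $\mathcal D$ or $\mathbf y\in\mathcal F$. Call $\mathcal F$ *verifiable* if, for all $\alpha,\beta>0$, there are $n,m$ with which every generator has an $(\alpha,\beta)$-verifier.

**Theorem 2.3.**

*(a) A class is verifiable if and only if it is learnable.*

*(b) For every $d\ge1$, $\alpha\le1/4$ and $\beta\le1/20$, there are a class of pseudo-dimension $d$ and a generator for which every $(\alpha,\beta)$-verifier needs $n\ge d/(200\alpha\beta)$, whatever the value of $m$.*

Part (b) is a two-parameter form of a lower bound of Goldwasser et al. (2020). Its generator ignores the verifier. Thus adaptivity costs at most a logarithmic factor in the worst case. The proof is in Appendix A.3.

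**Verification Versus Detection:** A detector of adversarial examples knows neither the attack nor the original input. For $k=2$, it can trivially achieve $\alpha+2\beta=1$ by predicting $(\frac12,\frac12)$ and rejecting everything with probability $\alpha$. Restoring just one of the two pieces of knowledge need not improve on this.

**Theorem 2.4.** *There is a class with $k=2$ and pseudo-dimension $1$ such that the following hold for all $n$ and $m$.*

*(a) If a single verifier, which may use $\mathbf x$, is an $(\alpha,\beta)$-verifier for all generators, then $\alpha+2\beta\ge1$.*

*(b) There is a fixed generator such that any $(\alpha,\beta)$-verifier for it that does not use $\mathbf x$ has $\alpha+2\beta\ge1$.*

Part (a) is the familiar obstruction of a rare hidden error (El-Yaniv & Wiener, 2010; Goldwasser et al., 2020; Attias et al., 2025). It applies to any verifier trained without reference to the generator, including the pairwise verifier of Friedbaum et al. (2024). In part (b), the data and $\mathbf x$ together reveal the error, while the data alone reveal almost nothing about it. The proof, in Appendix A.4, uses secret sharing (Shamir, 1979).

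*Remark 2.5.* Part (b) relies on the generator seeing all of $\mathcal S$. If inputs have bounded bit length and some unlabelled examples can be hidden from the generator, the verifier of Section 3 works without $\mathbf x$ (Appendix A.5).

## 3. Generating Verified TAP

**The Decoy Test:** The lottery in Theorem 2.2 comes from a compactness argument. We now construct one explicitly. Both constructions begin with the labelled examples $(s_i,C_i)_{i\le n}$. Writing $e_c$ for the $c$th vertex of $\mathcal Y$, let $M\in\mathcal F$ minimize $\sum_i\|f(s_i)-e_{C_i}\|^2$ to within an additive $1$. Define
$$\mathcal F_0=\Big\{f\in\mathcal F:\sum_{i\le n}\|f(s_i)-M(s_i)\|^2\le9H\Big\},\qquad h_f(z)=\tfrac12\|f(z)-M(z)\|^2.\tag{2}$$
Note that $h_f(z)\in[0,1]$. For a finite list $W$ of inputs, let
$$\Psi(W)=\sup_{f\in\mathcal F_0}\sum_{z\in W}h_f(z).\tag{3}$$
This is the largest disagreement with $M$ on $W$ that the labelled data permit. We assume oracles for $M$ and $\Psi$. The latter is the squared-loss counterpart of the optimization step in Goldwasser et al. (2020).

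Set aside $J$ batches $U_1,\dots,U_J$ of $n-1$ unlabelled *decoys* each. Let $Z$ be a list of previously accepted counterfactuals, and write $+$ for concatenation. Define
$$\Phi(Z)=\frac1J\sum_{j=1}^J\Psi(Z+U_j),\qquad V_Z=\Big\{z\in\mathcal X:\Phi(Z+z)-\Phi(Z)\le\frac\beta8\Big\}.\tag{4}$$

When $\mathbf y\in\mathcal F_0$, the potential $\Phi(Z)$ bounds the total error on $Z$, and each accepted point raises it only slightly. This gives soundness. A natural point is exchangeable with the decoys, so it rarely raises the potential by much. This gives completeness. Adding sampled points to stabilize an optimization oracle is an idea from smoothed online learning (Haghtalab et al., 2022).

**Rehearsing the Generator:** We build $Z$ by running the generator against a sequence of trial verifiers. Algorithm 1 uses $\ell-1$ further unlabelled examples, with
$$R=\left\lceil\frac{4000H}{\beta}\right\rceil,\qquad J=\left\lceil\frac{48bR}{\alpha\beta}\right\rceil,\qquad \ell=\left\lceil\frac{3bR}{\alpha}\right\rceil,\tag{5}$$
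where $b\ge1$ is the bit length of an input.

> **Algorithm 1: Generating Verified TAP**
>
> **Input:** data $\mathcal S$, individual $\mathbf x$, generator $G$.
>
> 1. Fit $M$. Form a *pool* from $\mathbf x$ and the $\ell-1$ unlabelled examples that are not decoys.
> 2. Set $Z\gets\emptyset$ and draw $t$ uniformly from $\{0,\dots,R-1\}$.
> 3. Repeat $t$ times:
>    - Shuffle the pool. Treat its first point as the individual, and put the rest in the pool's positions in $\mathcal S$.
>    - Run $G$ on this individual and data set, with $(M,V_Z)$.
>    - If the output lies in $V_Z$, append it to $Z$.
> 4. Publish $(M,V_Z)$ and run $G$ on the real $\mathbf x$ and $\mathcal S$.
> 5. Return the output if it lies in $V_Z$, and $\bot$ otherwise.

**Theorem 3.1.** *Suppose $|\mathcal X|\le2^b$, $n\ge45000H/(\alpha\beta)$ and $m=J(n-1)+\ell-1$. For every generator, Algorithm 1 gives an $(\alpha,\beta)$-verifier. It runs the generator at most $R$ times, as a black box. Each test of membership in $V_Z$ takes $2J$ evaluations of $\Psi$.*

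For pseudo-dimension $d$, this amounts to $\tilde O(d/(\alpha\beta))$ labels, $\tilde O(d/\beta)$ generator runs and $\tilde O(bd^2/(\alpha^2\beta^3))$ unlabelled examples. The numbers of labels and runs do not depend on $b$. The proof is in Appendix A.5.

**End-to-End Guarantee:** Fix actionable sets $\mathcal A(\mathbf x)$, a cost $d_{\mathcal X}$, a budget $\epsilon$, a target set $T\subseteq\mathcal Y$ and a tolerance $\delta\in(0,1)$. We measure distance to $T$ in the Euclidean norm. Call $z$ a *candidate* if
$$z\in\mathcal A(\mathbf x)\cap V,\qquad d_{\mathcal X}(\mathbf x,z)\le\epsilon,\qquad \operatorname{dist}(M(z),T)\le\delta/2.$$

**Corollary 3.2.** *Let $G$ return only candidates or $\bot$. For $\zeta\in(0,1)$ and $\kappa\geq1$, use the verifier of Theorem 2.2 or 3.1 with $\alpha=\zeta/(2\kappa)$ and $\beta=\zeta\delta^2/4$.*

*(a) The probability that advice is given and $\operatorname{dist}(\mathbf y(\tilde{\mathbf x}),T)>\delta$ is at most $\zeta$.*

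*(b) Take any $\kappa$-plausible benchmark whose suggestions are actionable, are within budget, and satisfy $\mathbf y(\mathbf x')\in T$. The probability that it makes a suggestion that is not a candidate is at most $\zeta$.*

Suppose the generator finds a cheapest candidate whenever a candidate exists. By (b), outside an event of probability $\zeta$, it serves everyone the benchmark serves, at no greater cost. This takes $\tilde O(\kappa d/(\zeta^2\delta^2))$ labels, for arbitrary costs and actionable sets. Comparison with every policy covered by the data follows the practice of offline policy learning (Xie et al., 2021). The proof is in Appendix A.6.

**Concluding Remarks & Future Work:** Knowing the generator and the original input makes verification possible for every learnable class. The guarantee is specific to that generator, assumes $\mathbf y\in\mathcal F$, and is an average over individuals. Evaluating (3) can be computationally hard, and we have not tested heuristic solvers for it. It remains open whether an oracle-efficient verifier can match the total sample size of Theorem 2.2.

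## Impact Statement

Invalid recourse wastes the effort of people who have already received an adverse decision. Our results limit one cause of it, the exploitation of model error. They do not establish causal effects. A low overall rejection rate may also conceal a high rate in a small group.

## A. Appendix

Section A.1 collects standard estimates. Sections A.2–A.6 prove the results in the order in which they were stated.

Throughout, $\tau=\beta/8$, $\mathcal N=\mathcal N(\rho,2n)$ and $Qh=\sum_zQ(z)h(z)$. Real-valued functions on $\mathcal X$ are extended by $0$ at $\bot$. The objects $M$, $\mathcal F_0$, $h_f$ and $\Psi$ are those of (2) and (3), and depend only on the labelled data. Put
$$\eta=\sup_{f\in\mathcal F_0}\mathcal Dh_f.$$

### A.1 Preliminary Lemmas (Estimates for least squares)

**Lemma A.1.** *Let $\mathcal H$ be a family of functions of the form $\frac12\|f-f'\|^2$ with $f,f'\in\mathcal F$. Let $u_1,\dots,u_j$ be i.i.d. from a law $Q$ on $\mathcal X\cup\{\bot\}$, with $j\le n$. Then*
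$$\mathbb E\sup_{h\in\mathcal H}\Big[\sum_ih(u_i)-8jQh\Big]\le20H,\qquad \mathbb E\sup_{h\in\mathcal H}\Big[jQh-8\sum_ih(u_i)\Big]\le20H.$$

*Proof.* Let $(u_i')$ be an independent copy of the sample. By Jensen's inequality, both quantities are at most $\mathbb E\sup_h\sum_i[h(u_i)-8h(u_i')]$.

Condition on the unordered pairs $\{u_i,u_i'\}$. Covering $f$ and $f'$ gives at most $\mathcal N^2$ functions $\bar h$ with values in $[0,1]$. Each $h$ has some $\bar h$ with $|\sqrt h-\sqrt{\bar h}|\le\sqrt2\rho$ at all sample points. At these points $h\le2\bar h+4\rho^2$ and $\bar h\le2h+4\rho^2$. Therefore
$$\sum_i[h(u_i)-8h(u_i')]\le2\sum_i[\bar h(u_i)-2\bar h(u_i')]+20n\rho^2.$$

Let $a,a'$ be the two values of $\bar h$ on a pair. The corresponding summand on the right is distributed as $\frac32\sigma(a-a')-\frac12(a+a')$, where $\sigma$ is a uniform sign, independent across pairs. Since $(a-a')^2\le a+a'$, its moment generating function at $\lambda=4/9$ is at most
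$$\exp\Big(\tfrac98\lambda^2(a-a')^2-\tfrac\lambda2(a+a')\Big)\le1.$$
The expected maximum of the sum over $\bar h$ is thus at most $\frac94\log\mathcal N^2$. The total is at most $9\log\mathcal N+20n\rho^2\le20H$. ∎

**Lemma A.2.**

*(a) $\mathbb P(\mathbf y\notin\mathcal F_0)\le\beta/4$.*

*(b) $\mathbb E\eta\le56H/n$.*

*(c) Let $W$ consist of at most $n$ i.i.d. draws, independent of the labelled data, from a law that is at most $\kappa\mathcal D$ on $\mathcal X$, where $\kappa\ge1$. Given the labelled data, the mean of $\Psi(W)$ is at most $8\kappa n\eta+20H$. Hence $\mathbb E\Psi(W)\le468\kappa H$.*

*Proof.* (a) Condition on $s_1,\dots,s_n$. Write $\xi_i=e_{C_i}-\mathbf y(s_i)$ and $\Delta_i(f)=f(s_i)-\mathbf y(s_i)$, and set
$$\Gamma(f)=\sum_i\big[4\langle\xi_i,\Delta_i(f)\rangle-\|\Delta_i(f)\|^2\big].$$
For fixed $f$, the variable $\langle\xi_i,\Delta_i(f)\rangle$ has mean zero and lies in an interval of length $\sqrt2\|\Delta_i(f)\|$. Hoeffding's lemma gives $\mathbb Ee^{\Gamma(f)/4}\le1$.

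Replacing $f$ by its representative in a $\rho$-cover changes $\Gamma$ by at most $6\sqrt2n\rho\le9n\rho$. A union bound over the cover shows that, with probability at least $1-\beta/4$,
$$\sup_f\Gamma(f)\le4\log(4\mathcal N/\beta)+9n\rho.$$
The loss of $M$ exceeds that of $\mathbf y$ by at most $1$. Rearranging gives $\sum_i\|\Delta_i(M)\|^2\le\Gamma(M)+2$. On the event above this is at most $9H$, so $\mathbf y\in\mathcal F_0$.

(b) Every $f\in\mathcal F_0$ has $\sum_ih_f(s_i)\le9H/2$. The second inequality of Lemma A.1, applied to all pairs in $\mathcal F$, gives $n\mathbb E\eta\le36H+20H$.

(c) Condition on the labelled data and apply the first inequality of Lemma A.1 to $\{h_f:f\in\mathcal F_0\}$. Then use (b). ∎

Squared distances in $\mathcal Y$ are at most $2$. By Lemma A.2(a), soundness therefore follows from
$$\mathbb E\big[h_{\mathbf y}(\tilde{\mathbf x})\,\mathbf 1\{\tilde{\mathbf x}\in V,\ \mathbf y\in\mathcal F_0\}\big]\le2\tau,\tag{6}$$
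because the error in Definition 2.1 is then at most $4\tau+\beta/2=\beta$.

### A.2 Proof of Theorem 2.2 (A verifier for every generator)

Let $\mathcal W$ be the closed convex hull of $\{h_f:f\in\mathcal F_0\}$ in $[0,1]^{\mathcal X}$, with the product topology. It is compact, convex and nonempty. For $w\in\mathcal W$, let
$$V_w=\{z\in\mathcal X:w(z)\le\tau\}.$$
The description of this set is the function $w$ itself.

**Lemma A.3.** *Assign to each $w\in\mathcal W$, in any manner, a sub-probability measure $Q_w$ supported on $V_w$. Then there is a finitely supported distribution $\nu$ on $\mathcal W$ such that*
$$\mathbb E_{w\sim\nu}\,Q_wh_f\le2\tau\qquad\text{for all }f\in\mathcal F_0.$$

No continuity of $w\mapsto Q_w$ is required. The argument is the compactness method of Fan (1953).

*Proof.* For fixed $w$, the map $v\mapsto Q_wv$ is affine. It is also continuous, being a uniform limit of finite sums of coordinates. Since $Q_w$ is supported on $V_w$, we have $Q_ww\le\tau$. The open sets $\{v:Q_wv<2\tau\}$ therefore cover $\mathcal W$.

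Take a finite subcover, indexed by $w_1,\dots,w_L$. The set
$$K=\{(Q_{w_1}v,\dots,Q_{w_L}v):v\in\mathcal W\}$$
is compact, convex and disjoint from $[2\tau,\infty)^L$. A linear functional separating these two sets is bounded below on the latter, so its coefficients are nonnegative. Normalize them to a probability vector $\nu$. Then $\sum_i\nu_iQ_{w_i}v\le2\tau$ for all $v\in\mathcal W$, and in particular for $v=h_f$. ∎

**The verifier.** Let $B$ be the multiset consisting of $\mathbf x$ and the $n-1$ unlabelled examples. For $w\in\mathcal W$, consider this experiment. Order $B$ uniformly at random, treat the first point as the individual and the rest as the unlabelled data, and run $G$ with $(M,V_w)$. Let $Q_w$ be the law of the output, restricted to $V_w$.

Fix a distribution $\nu$ from Lemma A.3 for each value of the labelled data and $B$. There are countably many such values, so this choice is measurable. The verifier draws $w\sim\nu$ and publishes $(M,V_w)$.

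**Soundness.** Condition on the labelled data and $B$. The real individual and unlabelled data form a uniformly random ordering of $B$, and this ordering is independent of $w$. Hence, given $w$, the law of the real output restricted to $V_w$ is exactly $Q_w$. When $\mathbf y\in\mathcal F_0$, Lemma A.3 applies with $f=\mathbf y$. This proves (6).

**Completeness.** Fix a $\kappa$-plausible benchmark. Write $\mathbf x_1=\mathbf x$, and let $\mathbf x_2,\dots,\mathbf x_n$ be the unlabelled examples. For the analysis, draw a benchmark suggestion $\mathbf x_i'$ for each of them independently. The pairs $(\mathbf x_i,\mathbf x_i')$ are i.i.d., and $w$ depends on them only through $B$. By exchangeability, as in conformal prediction (Vovk et al., 2005),
$$\mathbb E\,w(\mathbf x_1')=\frac1n\mathbb E\sum_{i=1}^nw(\mathbf x_i')\le\frac1n\mathbb E\,\Psi(\mathbf x_1',\dots,\mathbf x_n')\le\frac{468\kappa H}{n}.$$
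The first inequality holds because $w\in\mathcal W$, and the second is Lemma A.2(c). By Markov's inequality, the rejection probability is at most $3744\kappa H/(n\beta)\le\kappa\alpha$. ∎

### A.3 Proof of Theorem 2.3 (Characterization and lower bound)

**Verifiable implies learnable.** Use the generator $\tilde{\mathbf x}=\mathbf x$ and the benchmark $\mathbf x'=\mathbf x$. The prediction $M(\mathbf x)$ then has expected squared error at most $\beta+2\alpha$. It can be computed from $n+m$ labelled examples by discarding $m$ labels.

**Learnable implies verifiable.** We follow Kearns & Schapire (1994). Suppose that coordinate $c$ of $\mathcal F$ $\gamma$-shatters points $z_1,\dots,z_N$. This means that there are levels $r_i$ and, for each $\sigma\in\{\pm1\}^N$, some $f^\sigma\in\mathcal F$ with $\sigma_i(f^\sigma_c(z_i)-r_i)\ge\gamma$ for all $i$.

Let $\mathcal D$ be uniform on these points, and let $\mathbf y=f^\sigma$ with $\sigma$ uniform. Take a rule with expected squared error at most $\gamma^2/4$ from $n_0$ examples. It recovers a random coordinate of $\sigma$ with probability at least $3/4$. By Fano's inequality and independence of the coordinates, the sample has mutual information at least $N/8$ with $\sigma$. The inputs are independent of $\sigma$, so this information is at most $n_0\log k$. Thus $N\le8n_0\log k$, and each coordinate class has finite fat-shattering dimension at every scale.

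Alon et al. (1997) show that a $[0,1]$-valued class with this property has, at every fixed scale, sup-norm covers on $n$ points of size $\exp(O(\log^2n))$. Combining the $k$ coordinates gives $\log\mathcal N(\rho,2n)=O(\log^2n)$ for fixed $\rho$. With $\rho=\alpha\beta/8000$, the hypothesis of Theorem 2.2 holds for all large $n$.

**The lower bound.** Let $N=\lfloor1/(5\beta)\rfloor\ge4$, and let $\mathcal X$ consist of a point $o$ and the grid $[d]\times[N]$. A member of $\mathcal F$ selects one *special* point in each of the $d$ rows. It equals $e_2$ at those points and $e_1$ elsewhere. This class has pseudo-dimension $d$.

Let $\mathcal D$ spread mass $4\alpha$ uniformly over the grid and put the rest on $o$. The generator returns a uniform grid point $z$. Completeness for an independent draw from $\mathcal D$ gives $\mathbb P(z\notin V)\le1/4$.

Choose the special points independently and uniformly, and suppose $n\le dN/(32\alpha)$. Each grid point then appears in the labelled sample with probability at most $1/8$. Let $\mathcal E$ be the event that:

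- $z$ is absent from the labelled sample;
- the special point in its row is absent from that sample; and
- at least two points of that row are absent.

This event is determined by $z$ and the labelled sample. Its complement has probability at most $\frac18+\frac18+\frac1N\le\frac12$.

On $\mathcal E$, the posterior probability $\pi$ that $z$ is special lies in $[1/N,1/2]$. The unlabelled data and $\mathbf x$ do not affect this posterior. Any prediction at $z$ therefore has conditional expected squared error at least $2\pi(1-\pi)\ge1/N$.

Since $\mathbb P(\mathcal E,\ z\in V)\ge1/4$, the error averaged over $\mathbf y$ is at least $1/(4N)>\beta$. This contradicts soundness. Hence $n>dN/(32\alpha)\ge d/(200\alpha\beta)$. ∎

### A.4 Proof of Theorem 2.4 (Both pieces of knowledge are needed)

For a prime $p$, let $\mathcal X_p$ consist of the tuples $(p,a,r,u)$ with $a\in\{1,\dots,p-1\}$ and $r,u\in\{0,\dots,p-1\}$. Let $\mathcal X=\bigcup_p\mathcal X_p$. For each integer $s\ge0$, let $f_s$ equal $e_2$ where $u=s$ and $e_1$ elsewhere. These functions form a class of pseudo-dimension $1$.

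Fix $n$ and $m$, and let $p\to\infty$. Let $\omega$ be a fresh uniform point of $\mathcal X_p$. The generator $G_s$ returns $\omega$ with probability $1/2$. Otherwise it returns $\omega$ with its last coordinate replaced by $s$.

In both cases below, $s$ is uniform on $\{0,\dots,p-1\}$ and $\mathbf y=f_s$. We will check three properties.

1. Up to $o(1)$ in total variation, $(M,V)$ is independent of $s$.
2. $\mathbb P(\omega\in V)\ge1-\alpha-o(1)$.
3. The generator behaves as $G_s$ with probability $1-o(1)$.

These properties suffice. In either branch of $G_s$, the output is nearly uniform and nearly independent of $(M,V)$. Its true probability vector is $e_1$ in the first branch, except with probability $1/p$, and is $e_2$ in the second. Every vector $v$ satisfies $\|v-e_1\|^2+\|v-e_2\|^2\ge1$. Averaging the soundness condition therefore gives
$$\beta\ge\tfrac12\mathbb E\Big[\big(\|M(\omega)-e_1\|^2+\|M(\omega)-e_2\|^2\big)\mathbf 1\{\omega\in V\}\Big]-o(1)\ge\frac{1-\alpha}{2}-o(1).$$

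**Case (a): the generator is unknown.** Let $\mathcal D$ be uniform on $\mathcal X_p$, and use $G_s$. The data inputs and $\mathbf x$ are independent of $s$. All labels equal $1$ with probability at least $1-n/p$. This gives property 1. Completeness for an independent draw gives property 2, and property 3 is immediate.

**Case (b): the original input is unknown.** Put $N=n+m$. Choose a uniform polynomial $q$ of degree at most $N$ over $\mathbb F_p$, and let $s=q(0)$. Under $\mathcal D$, the coordinates $a$ and $u$ are independent and uniform, and $r=q(a)$.

The generator reads the $N+1$ pairs $(a,r)$ in $\mathcal S$ and $\mathbf x$. If they share the same $p$ and have distinct values of $a$, it interpolates, evaluates the polynomial at $0$, and behaves as $G_s$. Otherwise it returns $\bot$. This is one fixed algorithm, and it satisfies property 3.

The values of $q$ at any $N+1$ distinct points are independent and uniform. The verifier sees values at no more than $N$ points, all nonzero, so the data inputs are independent of $q(0)$. All labels again equal $1$ with probability $1-o(1)$. This gives property 1.

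By the same independence, one further draw from $\mathcal D$ is within $o(1)$ in total variation of being uniform on $\mathcal X_p$ and independent of $\mathcal S$. Completeness, averaged over $q$, gives property 2. ∎

### A.5 Proof of Theorem 3.1 (The decoy verifier)

**Soundness.** Imagine performing $R$ rehearsals, producing lists $Z_0=\emptyset,Z_1,\dots,Z_R$. Each appended point increases $\Phi$ by at most $\tau$. Since $h_f\ge0$, every $f\in\mathcal F_0$ satisfies
$$\sum_{z\in Z_R}h_f(z)\le\Phi(Z_R)\le\Phi(\emptyset)+R\tau.\tag{7}$$

Condition on the labelled data, the decoys and the multiset of pool points. The real ordering of the pool is uniform and independent of the rehearsals. Given $t$ and $Z_t$, the real output therefore has the same law as the output of rehearsal $t+1$. Averaging over $t$ and using (7) and Lemma A.2(c), we obtain
$$\mathbb E\big[h_{\mathbf y}(\tilde{\mathbf x})\mathbf 1\{\tilde{\mathbf x}\in V,\ \mathbf y\in\mathcal F_0\}\big]=\frac1R\mathbb E\Big[\mathbf 1\{\mathbf y\in\mathcal F_0\}\sum_{z\in Z_R}h_{\mathbf y}(z)\Big]\le\frac{468H}{R}+\tau\le2\tau.$$
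This is (6).

**Completeness.** The generator sees the decoys, so $Z$ may depend on them. We therefore bound the rejection rate simultaneously for all lists of length less than $R$. There are at most $2^{bR}$ such lists.

We use the following elementary bound twice. Suppose each of $A_1,\dots,A_K$ is an average of $j$ independent $[0,1]$-valued variables with means at most $\theta$. The different averages may be dependent. Since $e^x\le1+2x$ on $[0,1]$,
$$\mathbb E\max_iA_i\le\frac1j\log\sum_i\mathbb Ee^{jA_i}\le2\theta+\frac{\log K}{j}.\tag{8}$$

*Step 1: a fixed list.* For any lists $Z$ and $W$,
$$\sum_{u\in W}\big[\Psi(Z+W)-\Psi(Z+W-u)\big]\le\Psi(W),\tag{9}$$
where $W-u$ removes one occurrence of $u$. To see this, take $f$ within $\varepsilon$ of the supremum defining $\Psi(Z+W)$. Each summand is at most $h_f(u)+\varepsilon$. Sum and let $\varepsilon\to0$. This is a self-bounding inequality in the sense of Boucheron et al. (2000), with a right side that does not involve $Z$.

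Condition on the labelled data, and define
$$Y_j(Z)=\mathbb E_{z\sim\mathcal D}\big[\Psi(Z+U_j+z)-\Psi(Z+U_j)\big]\in[0,1].$$
For fixed $Z$, the $n$ points of $W=U_j+z$ are i.i.d. All $n$ summands in (9) therefore have mean $\mathbb EY_j(Z)$. By Lemma A.2(c),
$$\mathbb EY_j(Z)\le8\eta+20H/n.$$

*Step 2: all lists.* The variables $Y_j(Z)$ are independent across $j$, given the labelled data. Let $\Theta=\max_Z\frac1J\sum_jY_j(Z)$. Applying (8) and then Lemma A.2(b) gives
$$\mathbb E\Theta\le\frac{936H}{n}+\frac{bR}{J}.$$
The increments of $\Phi$ are nonnegative. Markov's inequality thus gives $\mathcal D(\mathcal X\setminus V_Z)\le\Theta/\tau$ for every $Z$.

*Step 3: benchmark suggestions.* Attach independent suggestions $\mathbf x'_1,\dots,\mathbf x'_\ell$ from a $\kappa$-plausible benchmark to the pool points. Algorithm 1 treats the pool symmetrically, so
$$\mathbb P(\mathbf x'\in\mathcal X\setminus V)\le\mathbb E\max_Z\frac1\ell\sum_{i=1}^\ell\mathbf 1\{\mathbf x'_i\in\mathcal X\setminus V_Z\}.$$
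Condition on the labelled data and the decoys. The sets $V_Z$ are now fixed. For each $Z$, the indicators are independent with means at most $\kappa\Theta/\tau$. A second application of (8) bounds the rejection probability by
$$\frac{16\kappa}{\beta}\Big(\frac{936H}{n}+\frac{bR}{J}\Big)+\frac{bR}{\ell}\le\frac{\kappa\alpha}{3}+\frac{\kappa\alpha}{3}+\frac\alpha3\le\kappa\alpha.$$
The counts of generator runs and oracle calls follow from Algorithm 1 and (4). ∎

**The variant in Remark 2.5.** Suppose $R$ unlabelled examples are hidden from the generator. Use a new one as the individual in each rehearsal, leaving the visible data unchanged. The real output again has the law of rehearsal $t+1$, so soundness is unchanged. The published set is now independent of $(\mathbf x,\mathbf x')$. Step 2 then bounds the rejection probability by $\kappa\mathbb E\Theta/\tau\le\kappa\alpha$.

### A.6 Proof of Corollary 3.2 (End-to-end guarantee)

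(a) A candidate with $\operatorname{dist}(\mathbf y(\tilde{\mathbf x}),T)>\delta$ is accepted and has $\|M(\tilde{\mathbf x})-\mathbf y(\tilde{\mathbf x})\|>\delta/2$. By soundness and Markov's inequality, this has probability at most $4\beta/\delta^2=\zeta$.

(b) A suggestion $\mathbf x'$ fails to be a candidate only if it is rejected or $h_{\mathbf y}(\mathbf x')>\delta^2/8$. The suggestion is independent of the labelled data. When $\mathbf y\in\mathcal F_0$, the second event has conditional probability at most $8\kappa\eta/\delta^2$. By completeness and Lemma A.2, the total probability is at most
$$\kappa\alpha+\frac\beta4+\frac{448\kappa H}{n\delta^2}\le\frac\zeta2+\frac\zeta{16}+\frac{\zeta^2}{70}\le\zeta,$$
where we used $H/n\le\alpha\beta/4000$. ∎
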